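# Sharp Comparison Bounds for the NTK Margins of Kolmogorov–Arnold and ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for gradient descent on Kolmogorov–Arnold network (KAN) classifiers, with or without differential privacy, are stated in terms of the margin of the neural tangent kernel (NTK). On a few synthetic data sets this margin has been observed to exceed that of a ReLU network. We determine how the two margins compare on arbitrary data in $[-1,1]^d$. If a ReLU network has margin $\gamma\le 1/2$, then a two-layer spline KAN has margin at least $\gamma^{O(\log d)}$. If the KAN has margin $\gamma\le 1/(2d)$, then a ReLU network with a bias has margin at least $\gamma^{O(d)}$. Both exponents are optimal, already at inverse-polynomial margins. In particular, there is a distribution on which the KAN has margin $1/\mathrm{poly}(d)$, while every Gaussian-initialized multilayer perceptron, of any depth, width and activation, has normalized margin $d^{-\Omega(d)}$. This advantage comes from the knots: on data that cross no knot, each margin bounds the other up to a quasi-polynomial loss.

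## 1 Introduction

Kolmogorov–Arnold networks (KANs) [4] put a trainable spline on every edge, where a multilayer perceptron (MLP) has a single weight. KANs and MLPs with powers of ReLU as activations can represent each other at moderate cost [5]. Training is therefore the natural place to look for a difference between them.

For classification, the training theory of KANs rests on the margin $\gamma$ with which the tangent features at initialization separate the data. Wang, Zhou, Liznerski and Kloft [1] bound the training loss of gradient descent (GD) by $\widetilde O(1/(\gamma^2\eta T))$, for step size $\eta$ and $T$ steps. They bound the population risk of its $(\epsilon,\delta)$-differentially private version (DP-GD) on $n$ samples by $\widetilde O(\sqrt d/(\gamma^4n\epsilon))$. Later work treats mini-batches and correlated noise under the same assumption [2, 3]. ReLU networks obey non-private bounds of the same form [10], so these results distinguish the architectures mainly through the value of $\gamma$.

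The authors of [1] computed both margins on three synthetic data sets and found the KAN margin larger each time. This suggests a general question:

> Does NTK separability for one architecture imply it for the other, and at what cost in the margin?

The usual way to compare tangent kernels is to diagonalize them in spherical harmonics [11, 12, 13]. That is not possible here, because the two kernels have different symmetries. The ReLU kernel is invariant under rotations of the input, and the KAN kernel under rotations of its spline embedding. We instead reduce each kernel to Gaussian kernels in its own geometry and compute the cost of moving a Gaussian bump from one geometry to the other. Our contributions are as follows.

- *KANs inherit ReLU margins.* On every data set, a margin $\gamma$ for a ReLU network with $L$ hidden layers yields a margin $(\gamma/2L)^{O(\log d)}$ for the two-layer KAN (Theorem 4.3).
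- *The logarithm is necessary.* There are data with ReLU margin $1/\mathrm{poly}(d)$ on which KANs of every depth have margin $d^{-\Omega(\log d)}$ (Theorem 4.4).
- *The reverse exponent is linear in $d$.* There are data with KAN margin at least $\gamma$ on which every MLP has margin $\gamma^{\Omega(d)}$, and this is the worst case (Theorems 4.5 and 4.6).
- *Knots cause the asymmetry.* If no input coordinate crosses a knot, the reverse loss is only quasi-polynomial (Theorem 4.7).

**Organization:** Section 2 introduces the two kernels. Sections 3 and 4 give the results, informally and then formally. Section 5 discusses their practical implications. Related work and the conclusion follow in Sections 6 and 7. All proofs are in the appendix.

## 2 KAN and ReLU Tangent Kernels: A Primer

Inputs lie in the cube $[-1,1]^d$. It contains the unit ball used in the theorems of [1], and it is the domain of that paper's synthetic training data. We write $|\cdot|$ for Euclidean norms.

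### 2.1 Two-layer KANs with B-splines

Let $h=(b_1,\dots,b_p)$ be a B-spline basis on $[-1,1]$, let $\sigma:\mathbb R\to[-1,1]$ be an activation, and put $\psi_l=b_l\circ\sigma$. Define the *spline embedding*
$$z(x)=d^{-1/2}\big(h(x_1),\dots,h(x_d)\big)\in\mathbb R^{dp}.$$
The model of [1] is
$$f_\Theta(x)=\frac1{\sqrt m}\sum_{j=1}^m\sum_{l=1}^p c_{j,l}\,\psi_l\big(\langle a_j,z(x)\rangle\big),$$
with all parameters initialized as independent standard Gaussians. Write $z=z(x)$ and $z'=z(x')$. The expected tangent kernel is
$$K_{\rm KAN}(x,x')=\underbrace{\sum_l\mathbb E\,\psi_l(\langle a,z\rangle)\psi_l(\langle a,z'\rangle)}_{K_{\rm out}(x,x')}+\langle z,z'\rangle\sum_l\mathbb E\,\psi_l'(\langle a,z\rangle)\psi_l'(\langle a,z'\rangle),\tag{1}$$
where $a\sim\mathcal N(0,I_{dp})$. The part $K_{\rm out}$ comes from the outer coefficients.

### 2.2 The ReLU baseline

The ReLU network receives $u(x)=x/\sqrt d$ (*no bias*) or $u(x)=(x/\sqrt d,1)/\sqrt2$ (*bias*). Let
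$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
With $L$ hidden layers, the normalized infinite-width NTK is [9, 11]
$$K_L(x,x')=|u||u'|\,\Lambda_L\Big(\frac{\langle u,u'\rangle}{|u||u'|}\Big),\qquad \Lambda_L(t)=\frac1{L+1}\sum_{l=0}^L t_l\prod_{j=l}^{L-1}\kappa_0(t_j),\tag{2}$$
where $t_0=t$ and $t_{j+1}=\kappa_1(t_j)$. The kernel $K_1$ without bias is exactly the expected tangent kernel of the baseline in [1].

### 2.3 Margins

A *data set* is any set $\mathcal D\subset[-1,1]^d\times\{\pm1\}$, for example a sample or the support of a distribution. For a kernel $K$ with reproducing kernel Hilbert space norm $\|\cdot\|_K$, the margin is
$$\gamma_K(\mathcal D)=\sup_{\|F\|_K\le1}\ \inf_{(x,y)\in\mathcal D}yF(x).$$
We write $\gamma_{\rm KAN}$, $\gamma_{\rm out}$ and $\gamma^{(L)}_{\rm ReLU}$ for the margins of $K_{\rm KAN}$, $K_{\rm out}$ and $K_L$, and we put $\gamma_{\rm ReLU}=\gamma^{(1)}_{\rm ReLU}$. Always $\gamma_{\rm KAN}\ge\gamma_{\rm out}$. Section 4.4 relates these quantities to the margins at finite width.

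## 3 Overview of Our Results

In this section $d$ is large, $J\ge C\log d$, and the ReLU network has a bias.

### 3.1 From ReLU Margins to KAN Margins

**Theorem 3.1** (Informal version of Theorems 4.3 and 4.4). *Among data sets with $\gamma_{\rm ReLU}\ge e^{-J}$, the smallest possible KAN margin is*
$$\exp\big(-\Theta(J\log(2+d/J))\big).$$

An inverse-polynomial ReLU margin thus guarantees a KAN margin of $d^{-O(\log d)}$, and in general no more.

### 3.2 From KAN Margins to ReLU Margins

**Theorem 3.2** (Informal version of Theorems 4.5–4.7). *Among data sets with $\gamma_{\rm KAN}\ge e^{-J}$, the smallest possible ReLU margin is*
$$\exp\big(-\Theta(Jd)\big).$$
*If no input coordinate crosses a knot, the ReLU margin is at least $\exp(-O(J\log(d+J)))$.*

### 3.3 Comparison to Prior Work

**Margin comparisons.** The comparison in [1] is numerical. To our knowledge, no inequality between the two margins was previously known in either direction. Our results show that the observed ordering can fail by more than any polynomial, and that it does hold up to a logarithmic factor in the exponent.

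**Equivalence of tangent kernels.** On a sphere of fixed dimension, ReLU tangent kernels of different depths have essentially the same function space as the Laplace kernel [11, 12, 13]. Those results compare kernels with a common symmetry group, and their constants may depend on $d$. Here the symmetry groups differ, and we determine the dependence on $d$.

## 4 Preliminaries and Main Results

### 4.1 Preliminaries

The following assumption is in force throughout.

**Assumption 4.1.** The functions $b_1,\dots,b_p$ form the B-spline basis of degree $k\ge2$ on $[-1,1]$ for a grid with simple interior knots. The activation $\sigma$ is smooth, $\sigma'>0$, and its first $k+1$ derivatives are bounded. The range of $\sigma$ contains an interior knot $t_*$.

Cubic B-splines with $\sigma=\tanh$ and at least one interior knot satisfy it. We use the following standard facts [21]. The $b_l$ are nonnegative, linearly independent and sum to one. They have Lipschitz derivatives. Their span contains $1$, $t$ and $(t-t_\circ)_+^k$ for each interior knot $t_\circ$.

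The constants $C,c,d_0>0$ depend only on $\sigma$ and the basis. The values of $C$ and $c$ may change from line to line.

A *label measure* of $\mathcal D$ is a finite sum $\mu=\sum_iq_iy_i\delta_{x_i}$ with $(x_i,y_i)\in\mathcal D$, $q_i\ge0$ and $\sum_i q_i=1$. The margin is the distance from the origin to the convex hull of the signed features. That is,
$$\gamma_K(\mathcal D)=\inf_\mu\|\mu\|_K,\qquad \|\mu\|_K^2=\iint K\,d\mu\,d\mu.\tag{3}$$

Our negative results cover whole families of kernels. We call a kernel with $K(x,x)\le1$ *MLP-type* if it is a measurable function of $|x|$, $|x'|$ and $\langle x,x'\rangle$. We call it *KAN-type* if the same holds with $z,z'$ in place of $x,x'$.

Suppose a network accesses $x$ only through $Ax$, where $A$ has i.i.d. centered Gaussian entries independent of the other parameters. By rotation invariance, its expected tangent kernel, scaled to have diagonal at most one, is MLP-type. This holds for any width, depth, activations and biases. If the network accesses $x$ only through $Az(x)$, as a KAN of any depth does, the kernel is KAN-type.

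For a distribution $\mathcal P$, define the *alignment* $A_K(\mathcal P)=\big(\mathbb E[yy'K(x,x')]\big)^{1/2}$, where $(x,y)$ and $(x',y')$ are independent draws. Small alignment is stronger than small margin.

**Lemma 4.2.** *Let $\mathcal P$ be concentrated on $\mathcal D$ and let $K(x,x)\le1$. Then $\gamma_K(\mathcal D)\le A_K(\mathcal P)$. A sample $S\sim\mathcal P^n$ satisfies $\mathbb E\gamma_K(S)^2\le A_K(\mathcal P)^2+1/n$. Every $F$ has logistic risk*
$$\mathbb E\log(1+e^{-yF(x)})\ge\log2-\tfrac12A_K(\mathcal P)\|F\|_K.$$

### 4.2 From ReLU Margins to KAN Margins

**Theorem 4.3** (KAN margin: general bound). *Let $\mathcal D$ be any data set with $\gamma^{(L)}_{\rm ReLU}\ge\gamma>0$, with or without bias, and put $J=\log(eL/\gamma)$. Then*
$$\gamma_{\rm KAN}\ge\gamma_{\rm out}\ge(2+d/J)^{-CJ}.$$
*If the inputs lie in the unit ball and there is no bias, the same bound holds with $J=\log\big(eL/(\sqrt d\,\gamma)\big)$.*

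*Discussion of Results.* The bound does not depend on the number of points, and the depth enters only through $\log L$. At bounded depth, a constant ReLU margin gives an inverse-polynomial KAN margin. The last statement gives the same conclusion on the unit ball after removing the factor $1/\sqrt d$ from the ReLU input.

**Remark** (Key proof idea). A ReLU margin forces every label measure to correlate with some Gaussian bump in $x$. Splines reproduce linear functions, so this bump is a Gaussian in $z$ that is constant in most directions. Representing it exactly in the isotropic geometry of $z$ is too expensive. However, the embedding is bi-Lipschitz. On its image the bump can therefore be expanded around an isotropic one, with geometric convergence at a rate independent of $d$ and of the bandwidth. Only $O(J)$ terms are needed, and the $j$th costs $(C+Cd/j)^j$.

**Theorem 4.4** (Sharpness). *Let $d\ge d_0$ and $J\ge C\log d$. There is a finitely supported distribution $\mathcal P$ on whose support, with or without bias,*
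$$\gamma_{\rm ReLU}\ge e^{-J}\qquad\text{and}\qquad\gamma_{\rm KAN}\le A_{K_{\rm KAN}}(\mathcal P)\le(2+d/J)^{-cJ}.$$
*If $J\le d$, the alignment bound holds for every KAN-type kernel.*

For $J\le d$ the labels alternate on concentric spheres. We arrange that the radius is invisible in almost all inner products of spline embeddings.

### 4.3 From KAN Margins to ReLU Margins

**Theorem 4.5** (Separation from all MLPs). *Let $d\ge d_0$ and $0<\gamma\le d^{-C}$, and let $t_\circ$ be an interior knot. There is a distribution $\mathcal P$, labelled by*
$$y=+1\iff\max_{i\le d/6}x_i>t_\circ,$$
*on whose support $\gamma_{\rm KAN}\ge\gamma_{\rm out}\ge\gamma$, while*
$$\gamma_K\le A_K(\mathcal P)\le\gamma^{cd}\qquad\text{for every MLP-type kernel }K.$$
*If $t_\circ=0$, the inputs lie in the unit ball.*

*Discussion of Results.* Take $\gamma=d^{-C}$. By Lemma 4.2, a predictor in the space of any MLP tangent kernel needs norm $d^{\Omega(d)}$ to bring the logistic risk a constant below $\log2$. Kernel GD started at zero has norm at most $\eta T$. It therefore needs $\eta T=d^{\Omega(d)}$, even with unlimited data and no privacy constraint.

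The next result shows that the exponent $d$ is the largest possible. A bias is needed here, since without one the kernel cannot separate $x$ from $x/2$.

**Theorem 4.6** (ReLU margin: general bound). *If $\gamma_{\rm KAN}\ge\gamma$ with $\gamma\in(0,1]$, then the ReLU network with bias has $\gamma_{\rm ReLU}\ge(\gamma/2d)^{Cd}$.*

We say that $\mathcal D$ *crosses no knot* if, for each $i$, the $i$th coordinates of all its inputs lie in a single closed interval of the grid.

**Theorem 4.7** (ReLU margin away from the knots). *Suppose that $\mathcal D$ crosses no knot and that $\gamma_{\rm KAN}\ge\gamma$ with $\gamma\in(0,1]$. Put $J=\log(e/\gamma)$. Then the ReLU network with bias has*
$$\gamma_{\rm ReLU}\ge(d+J)^{-CJ}.$$

### 4.4 Margins at Finite Width

Let $\widehat\gamma_m$ be the margin of the tangent features of a width-$m$ network at random initialization. This is the quantity assumed positive in [1, 3].

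**Proposition 4.8** (Finite width). *Fix a data set $\mathcal D$.*

*(a) For any network with expected tangent kernel $K$, we have $\mathbb E\widehat\gamma_m^2\le\gamma_K^2$.*

*(b) For the two-layer KAN and the two-layer ReLU network, $\mathbb E\widehat\gamma_m$ is nondecreasing in $m$.*

*(c) For the two-layer KAN, $\widehat\gamma_m\ge\gamma_{\rm out}/2$ with probability at least $1-\delta$, provided that*
$$m\ge C\gamma_{\rm out}^{-4}\big(\min\{d,\log|\mathcal D|\}+\log(2/\delta)\big).$$

*Discussion of Results.* By (a), our negative results hold at every width. Part (b) explains the growth of the mean KAN margin with width reported in [1]. By (c), Theorem 4.3 verifies the separability assumption behind the GD, SGD and DP-GD bounds of [1, 3] for every ReLU-separable distribution on the unit ball. When $0$ is a knot, (c) also verifies it, with polynomial width and inverse-polynomial margin, for the distribution of Theorem 4.5.

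## 5 Practical Implications

**Knots should lie inside the range of the data.** Rescaling high-dimensional inputs to the unit ball often makes every coordinate small. If $0$ is not a knot, the rescaled data may cross no knot. Theorem 4.7 then limits the KAN's advantage in margin to a quasi-polynomial one.

**Margins should be compared as the sample grows.** On our hard distributions, the sample margin of the weaker architecture is $O(n^{-1/2})$ for all polynomial $n$. At that size, risk bounds of order $1/(\gamma^2n)$ say nothing. A single sample size does not distinguish this behavior from a margin that levels off.

## 6 Related Work

**Theory of KANs.** Gao and Tan [7] prove convergence of GD in regression under a positive definite NTK. The margin-based theory is developed in [1, 2, 3]. Representation results relating KANs to MLPs appear in [5, 6]. The works [5, 8] also study how the spline basis affects the conditioning of training.

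**Limits of kernel methods.** Rotation-invariant kernels are known to learn only low-degree polynomials in high dimension [14, 15], and random features cannot efficiently approximate a single ReLU neuron [16]. Theorem 4.5 is in this tradition. A lower bound on approximation does not bound a margin, since a classifier only has to match signs. We handle signs with the parabolic curve from the "one-in-a-box" theorem of Minsky and Papert [17]. Shrinking that curve and averaging over a sphere gives the exponent $d$ at every small margin.

**Other techniques.** The selection of one slot per block in Theorem 4.4 follows the pattern matrices of Sherstov [18]. Bounding kernel norms through polynomial approximation is the method of [19]. The description of the Gaussian kernel's function space is from [20].

## 7 Conclusion and Limitations

Passing from a ReLU network to a spline KAN raises the NTK margin at worst to a power of order $\log d$. Passing in the other direction can raise it to a power of order $d$. Both orders are exact, and the asymmetry is due to the knots.

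The results concern tangent kernels. An MLP with $O(d)$ units can represent the labels in Theorem 4.5 and might learn them outside the kernel regime. Our constants depend on the spline grid, so we do not cover grids that grow with $d$, and we do not predict the constant-factor differences measured in [1]. The general bounds hold on the unit ball, but the example in Theorem 4.4 uses the cube, and the best exponent on the ball may be smaller.

## References

1. P. Wang, J. Zhou, P. Liznerski, M. Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov–Arnold networks. ICML, 2026. arXiv:2601.22409.
2. P. Wang et al. Optimization risk bounds for Kolmogorov–Arnold networks trained by DP-SGD with correlated noise. arXiv:2605.12648, 2026.
3. P. Wang, J. Zhou, P. Liznerski, Y. Lei, M. Kloft. Learning theory of mini-batch SGD for two-layer Kolmogorov–Arnold networks. arXiv:2612.39443, 2026.
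4. Z. Liu et al. KAN: Kolmogorov–Arnold networks. ICLR, 2025.
5. Y. Wang, J. W. Siegel, Z. Liu, T. Y. Hou. On the expressiveness and spectral bias of KANs. ICLR, 2025.
6. Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang. Kolmogorov–Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480, 2026.
7. Y. Gao, V. Y. F. Tan. On the convergence of (stochastic) gradient descent for Kolmogorov–Arnold networks. IEEE Trans. Inf. Theory, 2025.
8. B. S. Southworth, J. A. Actor, G. Harper, E. C. Cyr. Multilevel training for Kolmogorov Arnold networks. arXiv:2603.04827, 2026.
9. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
10. Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
11. A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
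12. A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.
13. L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
14. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
15. K. Donhauser, M. Wu, F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. ICML, 2021.
16. G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
17. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
18. A. A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
19. S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.
20. I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory, 2006.
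21. C. de Boor. *A Practical Guide to Splines*. Springer, 2001.

# Appendix

## A Useful Lemmas

Throughout, $\mu$ is a finitely supported signed measure of total variation at most one. We use repeatedly that
$$\Big|\int F\,d\mu\Big|\le\|F\|_K\|\mu\|_K,\qquad \|\mu\|_K^2\le\max_{x_0\in\operatorname{supp}\mu}\Big|\int K(x,x_0)\,d\mu(x)\Big|.\tag{4}$$

For a map $v$ from inputs to a Euclidean space and for $s\ge0$, let
$$G_s^v(x,x')=\exp\big(-s|v(x)-v(x')|^2/2\big).$$
Expanding $e^{s\langle v,v'\rangle}$ gives
$$\|\mu\|_{G_s^v}^2=\sum_{N\ge0}|M_N(s)|^2,\qquad M_N(s)=\sqrt{\frac{s^N}{N!}}\int v^{\otimes N}e^{-s|v|^2/2}\,d\mu.\tag{5}$$

The spline span contains $t$, and $h$ is Lipschitz. Hence there is a matrix $W$ with $c\le\|W\|\le C$ such that
$$u(x)-u(x')=W\big(z(x)-z(x')\big),\qquad |z(x)-z(x')|\le C|u(x)-u(x')|.\tag{6}$$

**Lemma A.1** (Polynomials times a Gaussian [20]). *Put $w=\sqrt s\,(v(x)-v(x_0))$ and let $P=\sum_\alpha P_\alpha w^\alpha$ be a real polynomial. Then $F=P(w)e^{-|w|^2/2}$ satisfies*
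$$\|F\|_{G_s^v}^2\le\sum_\alpha\alpha!\,P_\alpha^2=\mathbb E|P(Z)|^2,$$
*where $Z$ has independent standard complex Gaussian coordinates.*

*Proof.* The functions $e^{-|w|^2/2}w^\alpha/\sqrt{\alpha!}$ form a feature map for $G_s^v$. The monomials $Z^\alpha/\sqrt{\alpha!}$ are orthonormal. ∎

**Lemma A.2** (Truncation). *If $\theta\in[1/2,1)$ and $0\le Q\le\theta|w|^2/2+2$, then for every integer $\nu\ge1$,*
$$0\le e^{-|w|^2/2}\Big(e^Q-\sum_{j\le\nu}\frac{Q^j}{j!}\Big)\le e^4\theta^\nu.$$

*Proof.* For $j>\nu$ we have $Q^j\le\theta^\nu(Q/\theta)^j$. The tail of the series is thus at most $\theta^\nu e^{Q/\theta}\le\theta^\nu e^{|w|^2/2+4}$. ∎

The next lemma shows that an activation with a kink, together with a Gaussian bias, detects everything that a Gaussian kernel detects.

**Lemma A.3.** *Suppose that $|v|\le1$ and $\langle v,e\rangle=\beta_0>0$ on the support of $\mu$, for some unit vector $e$. Let $\psi$ be Lipschitz and vanish on $(-\infty,t_1]$. Suppose that on $[t_1,\infty)$ it is smooth, has a zero of exact order $q\ge1$ at $t_1$, and has bounded $(q+1)$st derivative. Put*
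$$K_\psi(x,x')=\mathbb E\,\psi(\langle a,v(x)\rangle)\psi(\langle a,v(x')\rangle),$$
*with $a$ standard Gaussian. If $\|\mu\|_{G_s^v}\ge\varepsilon>0$, then*
$$\|\mu\|_{K_\psi}\ge\big(\varepsilon/(2+s)\big)^{C},$$
*where $C$ depends only on $\psi$ and on a lower bound for $\beta_0$.*

*Proof.* Write $\langle a,v(x)\rangle=\beta+S(x)$ with $\beta=\beta_0\langle a,e\rangle$. The process $S$ is centered Gaussian, independent of $\beta$, and has variance at most one. Since $S(x)-S(x')=\langle a,v(x)-v(x')\rangle$,
$$\|\mu\|_{G_s^v}=\Big\|\int e^{i\sqrt sS(x)}\,d\mu(x)\Big\|_{L^2}.\tag{7}$$

We first write $e^{i\sqrt st}$ on an interval $[-R,R]$, $R\ge1$, as a superposition of translates of $\psi$. Fix a smooth $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $H(t)=\chi(t+R)e^{i\sqrt st}$ and $\psi_0(t)=\psi(t+t_1)$. As a distribution, $\psi_0^{(q+1)}=j_0\delta_0+\varrho$, where $j_0\ne0$ and $\varrho$ is bounded and supported in $[0,\infty)$.

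The Volterra equation $j_0g+\varrho*g=H^{(q+1)}$ has a continuous solution supported in $[-R-1,\infty)$. Grönwall's inequality gives
$$|g(t)|\le(2+s)^Ce^{C(t+R+1)}.$$
The function $\psi_0*g-H$ vanishes on a half-line and has zero $(q+1)$st derivative, so it is identically zero.

Let $g_R=g\mathbf 1_{[-R-1,R]}$ and $H_R=\psi_0*g_R$. Since $\psi_0$ vanishes on $(-\infty,0]$, we have $H_R(t)=e^{i\sqrt st}$ for $|t|\le R$. For all $t$ we have $|H_R(t)|\le(2+s)^Ce^{CR}(1+|t|)$. The Gaussian tail bound then gives, for every $x$ in the support of $\mu$,
$$\big\|H_R(S(x))-e^{i\sqrt sS(x)}\big\|_{L^2}\le(2+s)^Ce^{CR-R^2/8}.$$
Choose $R^2=C'\log((2+s)/\varepsilon)$, with $C'$ large enough that this is at most $\varepsilon/2$. By (7), $\|\int H_R(S)\,d\mu\|_{L^2}\ge\varepsilon/2$.

Finally, put $\Psi(b)=\int\psi(b+S(x))\,d\mu(x)$ and let $\varphi$ be the density of $\beta$. Then $\int H_R(S)\,d\mu=\int g_R(b)\Psi(t_1-b)\,db$. By Cauchy–Schwarz,
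$$\frac{\varepsilon^2}4\le\int\frac{|g_R(b)|^2}{\varphi(t_1-b)}\,db\cdot\mathbb E\int\varphi(b)\Psi(b)^2\,db\le(2+s)^Ce^{CR^2}\|\mu\|_{K_\psi}^2.$$
Substituting the value of $R$ proves the claim. ∎

**Corollary A.4.** *(a) If $\|\mu\|_{G_s^z}\ge\varepsilon$, then $\|\mu\|_{K_{\rm out}}\ge(\varepsilon/(2+s))^C$.*

*(b) Suppose that the ReLU network has a bias, or that the last $\lceil d/2\rceil$ coordinates equal $1$ on the support of $\mu$. If $\|\mu\|_{G_s^u}\ge\varepsilon$, then $\|\mu\|_{K_1}\ge(\varepsilon/(2+s))^C$.*

*Proof.* (a) The B-splines are nonnegative and sum to one. Hence $|z|\le1$, and $\langle z,e\rangle=p^{-1/2}$ for the normalized all-ones vector $e$. Apply Lemma A.3 with $\psi=(\sigma-t_*)_+^k$ and $q=k$. This $\psi$ is a linear combination of the $\psi_l$, so $\|\mu\|_{K_\psi}\le C\|\mu\|_{K_{\rm out}}$.

(b) Let $e$ be the bias direction or the normalized indicator of the constant coordinates. In both cases $\beta_0\ge1/2$. Take $\psi(t)=t_+$ and $q=1$, and note that $K_1-K_\psi$ is positive semidefinite. ∎

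The following lemma is a converse for ReLU kernels of any depth.

**Lemma A.5.** *Define $K_L$ by (2) for any map $u$ with $|u|\le1$. If $\|\mu\|_{K_L}\ge\gamma>0$, then $\|\mu\|_{G_s^u}\ge(\gamma/2L)^C$ for some $s\le(2L/\gamma)^C$.*

*Proof.* The power series of $\kappa_0$ and $\kappa_1$ have nonnegative coefficients summing to one. So does the series $\Lambda_L(t)=\sum_N\alpha_Nt^N$. Therefore
$$\|\mu\|_{K_L}^2=\sum_N\alpha_N|T_N|^2,\qquad T_N=\int|u|\,(u/|u|)^{\otimes N}d\mu,$$
where $|T_N|\le1$ and the integrand is zero at $u=0$.

Since $\kappa_1'=\kappa_0\le1$ and $\kappa_1(1)=1$, we have $\kappa_1(t)\ge t$. For $t\in[0,1]$ this gives
$$\Lambda_L(t)\ge t\kappa_0(t)^L\ge1-CL\sqrt{1-t}.$$
Taking $t=1-1/N_0$ yields $\sum_{N\ge N_0}\alpha_N\le CL/\sqrt{N_0}$. Choose $N_0\le CL^2/\gamma^4$ so that this tail is at most $\gamma^2/2$. Then $|T_N|\ge\gamma/2$ for some $N<N_0$.

Fix $s_0\ge1$ and put $g=\max_{0\le s\le s_0}\|\mu\|_{G_s^u}\le1$. We claim that, for every $N$,
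$$|T_N|\le C(N+1)^2\big(\sqrt g+s_0^{-1/2}\big).\tag{8}$$

*Case $N\ge2$.* The Gamma integral for $|u|^{1-N}$ gives
$$T_N=\frac{\sqrt{N!}}{2^{(N-1)/2}\,\Gamma(\frac{N-1}2)}\int_0^\infty M_N(s)\,s^{-3/2}ds.$$
The prefactor is $O(N^{5/4})$ by Stirling's formula. By (5), $|M_N(s)|\le\min\{1,s\}$ for all $s$, and $|M_N(s)|\le g$ for $s\le s_0$. The integral therefore has norm at most $4\sqrt g+2s_0^{-1/2}$.

*Case $N=0$.* Here
$$T_0=\frac1{\sqrt{2\pi}}\int_0^\infty\big(M_0(0)-M_0(s)\big)s^{-3/2}ds.$$
In absolute value, the difference is at most $\min\{1,s\}$ for all $s$ and at most $2g$ for $s\le s_0$. The same estimate applies.

*Case $N=1$.* For $0<s\le1$ we have $|T_1|\le|M_1(s)|/\sqrt s+s/2\le g/\sqrt s+s/2$. Letting $s\to g$ gives $|T_1|\le2\sqrt g$.

This proves (8). Taking $s_0=(4CN_0^2/\gamma)^2$ gives $\sqrt g\ge\gamma/(4CN_0^2)$, as required. ∎

**Proof of Lemma 4.2.** Let $\mu_n$ be the uniform label measure of $S$. Then $\mathbb E\|\mu_n\|_K^2\le A_K(\mathcal P)^2+1/n$. By (3), $\gamma_K(\mathcal D)\le\gamma_K(S)\le\|\mu_n\|_K$. By (4), $\mathbb E[yF(x)]\le\|F\|_K\,\mathbb E\|\mu_n\|_K$. Let $n\to\infty$ and use $\log(1+e^{-t})\ge\log2-t/2$. ∎

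## B Proofs for KAN Margins

**Proof of Theorem 4.3.** Let $\mu$ be a label measure. By (3), Lemma A.5 and (4), there are $s\le e^{CJ}$ and $x_0$ in the cube such that
$$\Big|\int G_s^u(x,x_0)\,d\mu(x)\Big|\ge e^{-CJ}.\tag{9}$$

With $W$ as in (6), put
$$s'=s\|W\|^2,\qquad w=\sqrt{s'}\,\big(z(x)-z(x_0)\big),\qquad Q(w)=\tfrac12w^\top\Big(I-\frac{W^\top W}{\|W\|^2}\Big)w.$$
Then $G_s^u(x,x_0)=e^{-|w|^2/2}e^{Q(w)}$. By the second part of (6), there is a constant $\theta\in[1/2,1)$ such that $0\le Q(w)\le\theta|w|^2/2$ for every $x$ in the cube. Lemma A.2 shows that
$$F=e^{-|w|^2/2}\sum_{j\le\nu}\frac{Q(w)^j}{j!}$$
is uniformly within $e^4\theta^\nu$ of $G_s^u(\cdot,x_0)$.

We now bound the norm of $F$. Let $D=dp$ and let $Z\in\mathbb C^D$ be standard complex Gaussian. Then $|Q(Z)|\le|Z|^2/2$, and
$$\mathbb E|Z|^{4j}=D(D+1)\cdots(D+2j-1)\le(D+2j)^{2j}.$$
We use Lemma A.1 and the inequality $\sum_{j\le\nu}X^j/j!\le(eX/\nu)^\nu$, valid for $X\ge\nu$. They give
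$$\|F\|_{G_{s'}^z}\le\sum_{j\le\nu}\frac{(D/2+\nu)^j}{j!}\le\Big(e+\frac{eD}{2\nu}\Big)^\nu.$$

Take $\nu=\lceil C'J\rceil$, with $C'$ large enough that the approximation error is at most half the right side of (9). Then (4) gives $\|\mu\|_{G_{s'}^z}\ge(2+d/J)^{-CJ}$. Corollary A.4(a) gives a bound of the same form for $\|\mu\|_{K_{\rm out}}$. Taking the infimum over $\mu$ proves the first statement.

For the second statement, apply Lemma A.5 to the map $x\mapsto x$, for which the margin is at least $\sqrt d\,\gamma$. This gives (9) with $s\le de^{CJ}$. The size of $s$ matters only in Corollary A.4, where it costs an additional factor $d^{C}$. That factor is absorbed because $d\le(2+d/J)^J$ for $J\ge1$. ∎

The next proof also uses the following consequence of (1) and (6). The functions $\psi_l$ and $\psi_l'$ are bounded and Lipschitz, so
$$\|\delta_x-\delta_{x'}\|_{K_{\rm KAN}}\le C|u(x)-u(x')|.\tag{10}$$

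**Proof of Theorem 4.4.** Assume first that $J\le d$.

*Step 1: two patterns that spline inner products do not distinguish.* As $t_0$ varies, the functions $\langle h(t_0),h(\cdot)\rangle$ span the spline space, which contains a non-polynomial. Fix $t_0$ such that $f_2(t)=\langle h(t_0),h(t)\rangle$ is not a polynomial. Put $f_1(t)=|h(t)|^2$ and $f_3(t)=(t-t_0)^2$.

The functions $1,f_1,f_2,f_3$ are linearly independent. Indeed, on a grid interval $f_1$ has degree $2k$, while the others have degree at most $k$. Among the other three, only $f_2$ is not a polynomial.

It follows that $f_1',f_2',f_3'$ are linearly independent. Hence the $C^1$ map $v\mapsto\big(\sum_{i=1}^3f_j(v_i)\big)_{j=1}^3$ has an invertible Jacobian at some $v^0\in(-1,1)^3$. The inverse function theorem gives $v^1\in(-1,1)^3$ such that
$$\sum_if_j(v_i^0)=\sum_if_j(v_i^1)\quad(j=1,2),\qquad \rho_0:=\sum_if_3(v_i^0)<\rho_1:=\sum_if_3(v_i^1).\tag{11}$$

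*Step 2: the distribution.* Let $1\le r\le d/100$ be an integer and let $B=\lfloor d/(7r)\rfloor$. Let $x_*$ have its last $\lceil d/2\rceil$ coordinates equal to $1$ and the others equal to $t_0$. Among the latter, mark $r$ disjoint blocks, each consisting of $B$ slots of three coordinates.

For each block $j$, draw a uniform slot $\iota_j$ and a uniform bit $\omega_j$, all independently. Obtain $x$ from $x_*$ by writing $v^{\omega_j}$ into slot $\iota_j$ of block $j$, for every $j$. Put $\Omega=\sum_j\omega_j$ and $y=(-1)^\Omega$. Then
$$|x-x_*|^2=r\rho_0+(\rho_1-\rho_0)\Omega,\tag{12}$$
so $y$ is a function of $x$.

*Step 3: the KAN bound.* Condition on the slots of two independent draws. Suppose that $\iota_j\ne\iota_j'$ for some $j$. Flipping $\omega_j$ changes $x$ only in coordinates where $x'$ equals $t_0$. By (11), it preserves $|z|$, $|z'|$ and $\langle z,z'\rangle$, and it reverses $y$. The conditional expectation of $yy'K(x,x')$ is therefore zero for every KAN-type $K$. All slots agree with probability $B^{-r}$, so
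$$A_K(\mathcal P)^2\le B^{-r}.$$

*Step 4: the ReLU bound.* Put $\zeta=e^{-\Omega/r}$ and
$$P(\zeta)=\prod_{l=0}^{r-1}\big(\zeta-e^{-(l+1/2)/r}\big).$$
Exactly $\Omega$ factors are negative, and the $l$th factor has absolute value at least $|\Omega-l-\frac12|/(er)$. Thus
$$yP(\zeta)\ge\frac{\Omega!\,(r-\Omega)!}{(2er)^r}\ge(4e^2)^{-r}.$$
The absolute values of the coefficients of $P$ sum to at most $2^r$. By (12), for $0\le l\le r$,
$$\zeta^l=e^{l\rho_0/(\rho_1-\rho_0)}\,G_{s_l}^u(x,x_*)\qquad\text{with }s_l\le Cd.$$
Consequently, every label measure satisfies $\|\mu\|_{G_{s_l}^u}\ge e^{-Cr}$ for some $l$. Corollary A.4(b) gives $\gamma_{\rm ReLU}\ge(e^{-r}/d)^{C_1}$ for a constant $C_1$.

Now choose $r=\lfloor J/\max\{2C_1,100\}\rfloor$. For $J\ge C\log d$ this gives $\gamma_{\rm ReLU}\ge e^{-J}$. It also gives $r\ge cJ$ and $B\ge2+d/J$. Step 3 then proves the bound for all KAN-type kernels. It applies to $K_{\rm KAN}$ after decreasing $c$, because $K_{\rm KAN}/C$ is KAN-type.

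*The case $J>d$.* Take two equally likely points with opposite labels, with their last $\lceil d/2\rceil$ coordinates equal to $1$, and with $|x-x'|/\sqrt d=\Delta$. By (10), $A_{K_{\rm KAN}}\le C\Delta$. For $s=|u-u'|^{-2}$, every label measure has $\|\mu\|_{G_s^u}\ge c$. Corollary A.4(b) gives $\gamma_{\rm ReLU}\ge(\Delta/2)^{C}$. It remains to take $\Delta=e^{-J/C'}$ with $C'$ large. ∎

## C Proofs for ReLU Margins

**Proof of Theorem 4.5.**

*Step 1: the distribution.* Let $r=\lfloor d/6\rfloor$, $N=2r$, $D=d-r$ and $0<\lambda\le d^{-21}$. For real $\tau\in[0,N]$ define
$$\xi_i(\tau)=t_\circ+\lambda\big(1-(\tau-2i+1)^2\big)\quad(1\le i\le r),\qquad \rho(\tau)=\big(\tfrac12+rt_\circ^2-|\xi(\tau)|^2\big)^{1/2}.$$
We have $|\xi_i-t_\circ|\le\lambda d^2$. So for $d\ge d_0$, each $\xi_i$ lies in $[-1,1]$ and $\rho^2\in[1/4,3/4]$.

Draw $\tau\sim\mathrm{Binomial}(N,1/2)$ and an independent uniform unit vector $\omega\in\mathbb R^D$. Put
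$$x=\big(\xi(\tau),\rho(\tau)\omega\big),\qquad y=(-1)^{\tau+1}.$$
Then $x$ lies in the cube and $|x|^2=\frac12+rt_\circ^2$. If $\tau$ is odd, exactly one $\xi_i$ exceeds $t_\circ$, and it does so by $\lambda$. If $\tau$ is even, none does. The labels are therefore as stated.

*Step 2: the KAN bound.* The function
$$F(x)=\sum_{i\le r}(x_i-t_\circ)_+^k-\lambda^k/2$$
satisfies $yF(x)=\lambda^k/2$. It is a linear functional of $z(x)$ with norm at most $Cd$. Every label measure thus has
$$\Big|\int z\,d\mu\Big|\ge\varepsilon:=\frac{\lambda^k}{Cd}.$$
By (5) with $s=\varepsilon$,
$$\|\mu\|_{G_s^z}\ge|M_1(s)|\ge\sqrt s\,(\varepsilon-s/2)=\varepsilon^{3/2}/2.$$
Corollary A.4(a) gives $\gamma_{\rm out}\ge\lambda^{C_1}$ for a constant $C_1$.

*Step 3: the MLP bound.* Since $|x|$ is constant, an MLP-type kernel equals $\kappa(\langle x,x'\rangle)$ on the data, with $|\kappa|\le1$. The variable $\langle\omega,\omega'\rangle$ has density $c_D(1-t^2)_+^{(D-3)/2}$, where $c_D\le\sqrt D$. Given $\tau$ and $\tau'$, the density of $\langle x,x'\rangle$ at $t$ is therefore
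$$\phi_{\tau,\tau'}(t)=\Psi(g_1,g_2):=c_D\,g_1^{-(D-2)/2}\,(g_2)_+^{(D-3)/2},$$
where
$$g_1=\rho(\tau)^2\rho(\tau')^2,\qquad g_2=g_1-\big(t-\langle\xi(\tau),\xi(\tau')\rangle\big)^2.$$
This density vanishes unless $|t-rt_\circ^2|\le2$.

The signed binomial average over $\tau$ is $\pm2^{-N}$ times an $N$th finite difference with unit step. Hence
$$A_K(\mathcal P)^2\le4\sup_{\tau,\tau'\in[0,N],\ |t-rt_\circ^2|\le2}\big|\partial_\tau^N\phi_{\tau,\tau'}(t)\big|.\tag{13}$$

For $d\ge d_0$ we have $(D-3)/2>N$, so $\Psi$ is $C^N$. Also $D/2+N\le d$. On the region $g_1\in[1/16,1]$, $g_2\le1$, the partial derivatives of $\Psi$ of order at most $N$ are therefore bounded by $C^dd^N$.

The functions $g_1$ and $g_2$ are polynomials in $\tau$ of degree at most four. Since $|\xi_i'|\le2\lambda d$ and $|\xi_i''|=2\lambda$, their derivatives of orders one to four are at most $\vartheta^4:=C\lambda d^2\le1$ in absolute value. So their $j$th derivatives are at most $\vartheta^j$ for every $j\ge1$.

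By Faà di Bruno's formula, $\partial_\tau^N\phi$ is a sum of at most $(2N)^N\le d^N$ terms. Each term is one partial derivative of $\Psi$, multiplied by derivatives of $g_1$ and $g_2$ whose orders sum to $N$. Since $N\ge d/4$, (13) gives
$$A_K(\mathcal P)^2\le4C^dd^{2N}\vartheta^N\le(Cd^{10}\lambda)^{N/4}\le\lambda^{N/8}\le\lambda^{d/32}.$$
Taking $\lambda=\gamma^{1/C_1}$ completes the proof. ∎

**Proof of Theorem 4.6.** By (3) and (10), points with opposite labels satisfy $|u-u'|\ge\Delta:=c\gamma$, where we take $c\le1$. Put $\rho=\Delta^2/(10d)$ and $s=\rho^{-2}$.

The points $u(x)$ lie in a $d$-dimensional ball of radius at most one. Each class therefore contains a $\rho$-net with at most $(3/\rho)^d$ points. Let $F=\sum_jy_jG_s^u(\cdot,x_j)$, summed over both nets. Then $\|F\|_{G_s^u}\le2(3/\rho)^d$. Since $s\Delta^2/2=5d/\rho$, every $(x,y)\in\mathcal D$ satisfies
$$yF(x)\ge e^{-1/2}-(3/\rho)^de^{-5d/\rho}\ge\tfrac12.$$
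Thus every label measure has $\|\mu\|_{G_s^u}\ge(\rho/3)^d/4$. Corollary A.4(b) completes the proof. ∎

**Proof of Theorem 4.7.** Let $\mu$ be a label measure.

*Step 1: a correlated bump in $z$.* By (1), there are $j\in\{0,1\}$ and $\chi=\psi_l^{(j)}$ such that
$$\Big\|\int z^{\otimes j}\chi(\langle a,z\rangle)\,d\mu\Big\|_{L^2}\ge\frac{\gamma}{\sqrt{2p}}.$$
Let $\varepsilon=c\gamma$ with $c$ small. Extend $\chi$ from $[-1/\varepsilon,1/\varepsilon]$ by reflection to a bounded Lipschitz function of period $4/\varepsilon$. By Jackson's theorem, the extension is uniformly within $\varepsilon$ of a trigonometric polynomial with $O(\varepsilon^{-2})$ terms, bounded coefficients and frequencies $O(1/\varepsilon)$.

We have $\Pr(|\langle a,z\rangle|>1/\varepsilon)\le\varepsilon^2$. Replacing $\chi$ by this trigonometric polynomial therefore changes the norm above by at most $C\varepsilon$. So some frequency $\omega$, with $s=\omega^2\le e^{CJ}$, satisfies
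$$e^{-CJ}\le\Big\|\int z^{\otimes j}e^{i\omega\langle a,z\rangle}d\mu\Big\|_{L^2}^2=\iint\langle z,z'\rangle^jG_s^z\,d\mu\,d\mu.$$
By (4), there is $x_0$ in the support of $\mu$ such that, with $z_0=z(x_0)$,
$$\Big|\int\langle z,z_0\rangle^jG_s^z(x,x_0)\,d\mu(x)\Big|\ge e^{-CJ}.\tag{14}$$

*Step 2: moving the bump to $u$.* By (6), choose $C_1\ge1$ with $|z-z_0|^2\le C_1|u(x)-u(x_0)|^2$. Put
$$s'=C_1(1+s),\qquad w=\sqrt{s'}\,\big(u(x)-u(x_0)\big),\qquad Q=\tfrac12\big(|w|^2-s|z-z_0|^2\big).$$
Then $Q\ge0$ and $G_s^z(x,x_0)=e^{-|w|^2/2}e^Q$. Again by (6),
$$s|z-z_0|^2\ge(1+s)|z-z_0|^2-4\ge c|w|^2-4.$$
So Lemma A.2 applies with a constant $\theta<1$. For $\nu=\lceil C'J\rceil$ with $C'$ large, the function
$$F=e^{-|w|^2/2}\,\langle z,z_0\rangle^j\sum_{i\le\nu}\frac{Q^i}{i!}$$
retains at least half of the lower bound in (14).

Since $\mathcal D$ crosses no knot, $Q$ and $\langle z,z_0\rangle$ agree on $\mathcal D$ with polynomials in $w$ of degree at most $2k$. We have $x_i-x_{0,i}=\sqrt{2d/s'}\,w_i$ with $s'\ge1$, so the absolute values of their coefficients sum to at most $(2d)^C$. The polynomial factor of $F$ therefore has degree at most $C\nu$ and absolute coefficient sum at most $(2d)^{C\nu}$.

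By Lemma A.1, $F$ agrees on $\mathcal D$ with a function of $G_{s'}^u$-norm at most $(d+\nu)^{C\nu}$. Hence $\|\mu\|_{G_{s'}^u}\ge(d+J)^{-CJ}$, and Corollary A.4(b) completes the proof. ∎

## D Proofs for Finite Width

**Proof of Proposition 4.8.** Let $\widehat K_m$ be the tangent kernel at initialization, so that $\widehat\gamma_m=\inf_\mu\|\mu\|_{\widehat K_m}$.

(a) For every label measure, $\mathbb E\widehat\gamma_m^2\le\mathbb E\|\mu\|_{\widehat K_m}^2=\|\mu\|_K^2$. Take the infimum over $\mu$.

(b) By (3), the margin is an infimum of concave functions of the kernel, so it is concave. The kernel $\widehat K_{m+1}$ is the average of the $m+1$ width-$m$ kernels obtained by deleting one unit. Each of these has the law of $\widehat K_m$. Jensen's inequality gives the claim.

(c) Let $\widehat K_{\rm out}$ be the part of $\widehat K_m$ that comes from the outer coefficients. Let $E$ be the supremum of $|\widehat K_{\rm out}-K_{\rm out}|$ over pairs of inputs in $\mathcal D$. By (3), $\widehat\gamma_m^2\ge\gamma_{\rm out}^2-E$, so it suffices to show that $E\le\frac34\gamma_{\rm out}^2$.

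Each entry of $\widehat K_{\rm out}$ is an average of $m$ independent variables in $[0,1]$. For finite $\mathcal D$, Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
$$E\le C\sqrt{\big(\log|\mathcal D|+\log(2/\delta)\big)/m}.$$

For general $\mathcal D$, write each product as $\alpha\beta=\frac12\big((\alpha+\beta)^2-\alpha^2-\beta^2\big)$. The $\psi_l$ are bounded and Lipschitz, and $|z|\le1$. Symmetrization and the contraction principle therefore give
$$\mathbb EE\le\frac C{\sqrt m}+\frac Cm\,\mathbb E\Big|\sum_{j=1}^ma_j\Big|\le C\sqrt{d/m}.$$
McDiarmid's inequality then gives $E\le C\sqrt{(d+\log(2/\delta))/m}$ with probability at least $1-\delta$. Under the stated width condition, the smaller of the two bounds is at most $\frac34\gamma_{\rm out}^2$. ∎
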